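# The Price of Unbiased Resampling in Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-support resampling gives up unbiasedness so that new particles can be placed anywhere, in the hope of a smaller mean squared error. We ask how much this can gain on a given weighted particle set, when the best scheme of each kind is used. For Lipschitz test functions on any separable metric space, the best unbiased scheme with $m$ equally weighted outputs has worst-case root mean squared error at most six times that of the best free-support scheme, plus $D/(4m)$, where $D$ is the diameter of the input. The proof removes the bias of an arbitrary scheme with a Markov kernel built from a sandpile projection. For test functions of Hölder smoothness $r$ in dimension $d$, a comparison of this form holds if and only if $r\le1$ or $r\ge d/2$. In between, there are inputs on which a biased scheme has error $\mathcal O(1/m)$ and every unbiased scheme is worse by a power of $m$. This power approaches its largest possible value, $1/2$, as $r$ and $d/r$ grow. Wasserstein-Dirichlet resampling and the ensemble transform never realize this gain.

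## 1 Introduction

A resampling step receives a weighted measure $\mu_n=\sum_{i=1}^nW_i\delta_{X_i}$ and returns a random equal-weight measure $\nu_m=m^{-1}\sum_{j=1}^m\delta_{Y_j}$. The classical schemes of sequential Monte Carlo (SMC) are unbiased, meaning that
$$
\mathbb E\,\nu_m=\mu_n .
$$
This property underlies the unbiased likelihood estimates of particle filters (Del Moral, 2004). It also forces every output to be a copy of an input. This article determines when that restriction costs accuracy.

### 1.1 Background and problem formulation

Li, Meng and Liu (2026) propose to drop unbiasedness and to control the mean squared error (MSE) of Lipschitz test functions instead. Their Wasserstein-Dirichlet resampling (WDR) outputs random convex combinations of nearby inputs. A parameter $\tau$ moves it from unbiased ancestor selection, at $\tau=0$, to a deterministic barycentric map. In intrinsic dimension $s>2$, their MSE bound is of order
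$$
\frac{\tau}{\tau+1}\,m^{-2/s}+\frac1{\tau+1}\,m^{-1-2/s}.
$$
The bound is smallest at the unbiased endpoint. It is only an upper bound for one family of schemes, however, so it leaves the underlying question open:

*For a given $\mu_n$ and $m$, how much smaller can the error of the best free-support scheme be than that of the best unbiased scheme?*

The comparison should be made input by input, because clustered or low-dimensional particle sets can be far easier than the worst case. Neither optimum is known explicitly, and an optimal scheme may have strongly dependent outputs.

### 1.2 Related work

Three lines of research come close to this question: optimal resampling, randomized quadrature, and bias removal.

Optimality results for resampling mostly compare unbiased schemes with one another. In one dimension, sorted stratified resampling is optimal for several criteria among schemes that draw ancestors independently (Webber, 2019; Li et al., 2022). In dimension $d\ge2$, Li et al. (2022), improving on Gerber, Chopin and Whiteley (2019), bound the variance of Hilbert curve resampling by $\mathcal O(m^{-1-2/d})$. Biased alternatives include the ensemble transform (Reich, 2013), its entropic version (Corenflos et al., 2021), and smoothed systematic resampling (Cumlin and Chatterjee, 2026). These works do not compare the two optima.

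In randomized quadrature, the lower bound of Bakhvalov (1959) shows that bias cannot improve the order $m^{-1-2/d}$ for the worst input. For a general measure, Dereich, Müller-Gronbach and Ritter (2006) bound the optimal error above and below by quantization numbers. Their bounds need not match, and their algorithms use unequal weights. Das and Kempe (2011) optimize over all methods for a given metric space, but with a single sample.

Bias removal usually adds a random signed correction (McLeish, 2011; Rhee and Glynn, 2015), and requiring nonnegativity can make it impossible (Jacob and Thiery, 2015). A resampling scheme must return exactly $m$ positive and equal weights, so signed corrections are unavailable. We know of no earlier input-by-input comparison under this constraint.

### 1.3 Contributions

Our first result is that, for Lipschitz test functions, bias is worth at most a universal constant factor plus the effect of moving one particle (Theorem 1). There is no assumption on the dimension, the weights, or the dependence among outputs. The proof rests on a transport lemma: a finitely supported measure can be carried to another so that the mean displacement from each point is bounded by a *Lipschitz* function, whose integral is three times the Wasserstein distance.

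Second, we find exactly the smoothness classes for which this conclusion holds (Corollary 1).

| Smoothness $r$ | Largest gain from bias, beyond $\mathcal O(1/m)$ |
|---|---|
| $r\le1$ | a factor of at most $6$ |
| $1<r<d/2$ | a positive power of $m$ |
| $r\ge d/2$ | none |

Third, we show that for $r\ge1$ and every input, WDR with $\tau=0$ has error at most $1+o(1)$ times that of WDR with any other $\tau$, whenever the latter error is large compared with $1/m$ (Proposition 1).

Section 2 fixes the error criterion and Section 3 gives three constructions. Section 4 states the results and Section 5 discusses their scope. Proofs are in Section S1.

## 2 Preliminaries

**Notations.** We write $\mu(\varphi)=\int\varphi\,\mathrm d\mu$, and $\mu(x)$ for the mass of the point $x$. A Markov kernel $K$ acts on measures by $\lambda\mapsto\lambda K$ and on functions by $\varphi\mapsto K\varphi$. The input is fixed, so expectations refer only to the resampling. Positive constants $c$ and $C$, and those hidden in $\mathcal O$ and $\asymp$, depend only on $r$ and $d$.

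### 2.1 Resampling error

Let $(\mathcal X,\rho)$ be a separable metric space, and let $D=\max_{i,j}\rho(X_i,X_j)$. A *scheme* is a random measure $\nu_m=m^{-1}\sum_j\delta_{Y_j}$, where $Y_1,\dots,Y_m\in\mathcal X$ have an arbitrary joint law. Its error over a class $\mathcal F$ of test functions is
$$
\varepsilon(\nu_m)=\sup_{\varphi\in\mathcal F}\Big(\mathbb E\big[(\nu_m(\varphi)-\mu_n(\varphi))^2\big]\Big)^{1/2}.
$$
For given $\mu_n$, $m$ and $\mathcal F$, let $\varepsilon_{\rm free}$ be the infimum over all schemes, and $\varepsilon_{\rm unb}$ the infimum over unbiased schemes. Clearly $\varepsilon_{\rm free}\le\varepsilon_{\rm unb}$.

The class $\mathrm{Lip}$ consists of the $1$-Lipschitz functions on $\mathcal X$. For $r>0$, put $q=\lceil r\rceil-1$. The Hölder class $\mathcal F_r$ consists of the functions $\varphi\in C^q(\mathbb R^d)$ with
$$
|\partial^\alpha\varphi|\le1\quad(1\le|\alpha|\le q),\qquad
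|\partial^\alpha\varphi(x)-\partial^\alpha\varphi(y)|\le\|x-y\|^{r-q}\quad(|\alpha|=q).
$$
When using $\mathcal F_r$, we take the inputs in $[0,1]^d$ and allow the outputs anywhere in $\mathbb R^d$. For $r\le1$, the class $\mathcal F_r$ equals $\mathrm{Lip}$ for the metric $\|x-y\|^r$.

### 2.2 Wasserstein distance and duality

For finitely supported nonnegative measures $\lambda,\mu$ of equal mass, Kantorovich–Rubinstein duality (Villani, 2009) states that
$$
\mathcal W(\lambda,\mu):=\min_\pi\sum_{x,y}\pi(x,y)\rho(x,y)=\max_{g\in\mathrm{Lip}}\{\lambda(g)-\mu(g)\},
$$
where $\pi$ ranges over couplings of $\lambda$ and $\mu$. Consequently, if $\pi$ and $g$ are both optimal, then
$$
\pi(x,y)>0\quad\Longrightarrow\quad g(x)-g(y)=\rho(x,y). \tag{1}
$$
We also use the fact that a $1$-Lipschitz function on a subset extends to a $1$-Lipschitz function on $\mathcal X$.

## 3 Method

### 3.1 Sandpile debiasing

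Let $\nu_m$ be a scheme whose mean measure $\lambda=\mathbb E\,\nu_m$ has finite support $S$. If $\lambda K=\mu_n$, then moving each output by $K$ gives an unbiased scheme. The obvious choice of $K$ comes from an optimal coupling, but this choice can be very poor.

For example, take $m\ge2$ and $\mu_n=(1-1/m)\delta_0+m^{-1}\delta_1$ on the line. Let $\nu_m$ put all its particles at $1/m$ with probability $1/m$, and all at $0$ otherwise. Its error over $\mathrm{Lip}$ is at most $2/m$. The optimal coupling sends $1/m$ to $1$, which raises the error to order $m^{-1/2}$.

The trouble is that all the long moves happen together. The error over $\mathrm{Lip}$ does not detect this, because the length of a move varies abruptly with its starting point. We therefore share the long moves among neighboring points.

**Projection of the transport cost.** Let $\pi$ be an optimal coupling of $\lambda$ and $\mu_n$, and put $b=\mathcal W(\lambda,\mu_n)$. For $x\in S$, define
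$$
\pi(y\mid x)=\frac{\pi(x,y)}{\lambda(x)},\qquad \ell(x)=\sum_y\pi(y\mid x)\rho(x,y).
$$
Let $H$ be the projection of $\ell$ onto the $1$-Lipschitz functions on $S$:
$$
H=\arg\min_{g\ 1\text{-Lipschitz}}\ \sum_{x\in S}\lambda(x)\{g(x)-\ell(x)\}^2. \tag{2}
$$
One may picture $\ell$ as a heap of sand that slides until its slope is at most one. This projection and its link with optimal transport come from the theory of sandpiles (Aronsson, Evans and Wu, 1996; Prigozhin, 1996; see also De Pascale and Jimenez, 2015). The next lemma is the finite form of that link.

**Lemma 1.** *We have $H\ge0$ and $\lambda(H)=b$. Moreover, there is a Markov kernel $Q$ on $S$ such that*
$$
\sum_x\lambda(x)\ell(x)Q(z\mid x)=\lambda(z)H(z)\qquad(z\in S),
$$
*and $\rho(x,z)=H(x)-H(z)$ whenever $Q(z\mid x)>0$.*

**Reassignment of long moves.** Call a move from $x$ to $y$ *long* if $\rho(x,y)>H(x)$. A particle that draws a long move hands it to a particle at $z\sim Q(\cdot\mid x)$, and then takes that particle's place. The mass handed over is
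$$
T(x,y,z)=\pi(x,y)\,Q(z\mid x)\,\mathbf 1\{\rho(x,y)>H(x)\}. \tag{3}
$$
The exchange is needed only in distribution, so each output can be processed separately.

> **Algorithm 1: Sandpile debiasing**
>
> **Input:** particles $Y_1,\dots,Y_m$, their mean measure $\lambda$, and $\mu_n$.
>
> Compute $\pi$, $H$, $Q$ and $T$. Independently for each $j$, with $z=Y_j$:
>
> 1. Choose at most one point $y$, each with probability $\sum_xT(x,y,z)/\lambda(z)$. If $y$ is chosen, set $Y_j'=y$ and stop. Otherwise set $x=z$.
> 2. Draw $y\sim\pi(\cdot\mid x)$. If $\rho(x,y)\le H(x)$, set $Y_j'=y$ and stop.
> 3. Replace $x$ by a draw from $Q(\cdot\mid x)$ and return to line 2.
>
> **Output:** $\nu_m'=m^{-1}\sum_j\delta_{Y_j'}$.

**Remark 1.** The algorithm depends on the law of the original scheme only through $\lambda$. Its setup consists of one convex quadratic program and two transport problems.

### 3.2 Counterweight resampling

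Smoother test functions allow a different device. Consider a cluster on the line with mass $k+\frac12$ at $0$ and mass $\frac12$ at $1$, in units of one particle. Copies of these two points always have an integer first moment, so they miss the correct value $\frac12$. A free-support scheme can put one particle at $1$ and $k$ particles at $-1/(2k)$. It can also put one particle at $0$ and $k$ particles at $1/(2k)$. Both choices have the correct first moment, and a fair coin between them leaves only a small bias.

To match $q\ge1$ moments, we perturb repeated nodes, as in the construction of averaging sets (Seymour and Zaslavsky, 1984). The map
$$
(u_0,\dots,u_{q-1})\longmapsto\Big(\sum_{h=0}^{q-1}\{(h+u_h)^i-h^i\}\Big)_{i=1}^q
$$
has Jacobian $(ih^{i-1})$ at the origin, a rescaled Vandermonde matrix. By the inverse function theorem, there are $t_0>0$ and a smooth curve $u:[-t_0,t_0]\to[-1,1]^q$ with $u(0)=0$ that is mapped to $t(1,\dots,1)$. Equivalently,
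$$
\sum_{h=0}^{q-1}\{p(h+u_h(t))-p(h)\}=t\{p(1)-p(0)\} \tag{4}
$$
for every polynomial $p$ of degree at most $q$.

For an integer $k\ge k_0:=\lceil1/(2t_0)\rceil$, define
$$
\kappa=\frac{\delta_0+\delta_1}2+k\sum_{h=0}^{q-1}\delta_h,\qquad
\kappa_+=\delta_1+k\sum_{h=0}^{q-1}\delta_{h+u_h(-1/(2k))},\qquad
\kappa_-=\delta_0+k\sum_{h=0}^{q-1}\delta_{h+u_h(1/(2k))}.
$$
By (4), these three measures have the same moments up to order $q$. Each of $\kappa_\pm$ consists of $kq+1$ unit masses. Given an input made of small copies of $\kappa$, counterweight resampling replaces each copy by $\kappa_+$ or $\kappa_-$, using independent fair coins.

### 3.3 Balanced rounding along the Hilbert curve

For very smooth functions we use the cube method (Deville and Tillé, 2004) in its sequential form (Chauvet and Tillé, 2006). Running this method on nearby units is due to Grafström and Tillé (2013).

The Hilbert curve is a surjection $\mathfrak h:[0,1]\to[0,1]^d$ satisfying
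$$
\|\mathfrak h(t)-\mathfrak h(t')\|\le2\sqrt{d+3}\,|t-t'|^{1/d} \tag{5}
$$
(He and Owen, 2016). For $d=1$ it is the identity. Order the inputs so that $X_i=\mathfrak h(t_i)$ with $t_1\le\dots\le t_n$. Let $M$ be the dimension of the space of polynomials of degree at most $q$ on $\mathbb R^d$.

> **Algorithm 2: Balanced rounding**
>
> **Input:** the vector $A=(mW_1,\dots,mW_n)$.
>
> 1. For $i=1,\dots,n$, let $J_i=\{j\le i:A_j\notin\mathbb Z\}$. If $|J_i|>M$:
>    - Choose $v\ne0$ supported on $J_i$ with $\sum_jv_jp(X_j)=0$ for all polynomials $p$ of degree at most $q$.
>    - Find the first points from $A$, in the directions $v$ and $-v$, at which a coordinate in $J_i$ is an integer. Move to one of them, with probabilities that make the mean increment zero.
> 2. Round the remaining fractional parts to $0$ or $1$ by systematic sampling, which preserves their means and their sum.
>
> **Output:** $A_j$ copies of $X_j$, for each $j$.

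## 4 Theoretical results

### 4.1 Lipschitz test functions

Let $K(y\mid z)$ be the probability that Algorithm 1 sends $z$ to $y$.

**Lemma 2.** *Algorithm 1 is well defined and stops almost surely. Its kernel satisfies $\lambda K=\mu_n$ and*
$$
\sum_yK(y\mid z)\rho(z,y)\le3H(z)\qquad(z\in S).
$$

Since $H$ is Lipschitz, it is itself a test function. A scheme with small error therefore controls the fluctuations of its own correction.

**Theorem 1.** *Let $\mathcal F=\mathrm{Lip}$. For every scheme $\nu_m$ with finitely supported mean measure, the output of Algorithm 1 is unbiased and satisfies*
$$
\varepsilon(\nu_m')^2\le28\,\varepsilon(\nu_m)^2+\frac{3D}m\,\varepsilon(\nu_m). \tag{6}
$$
*For every separable metric space, every input and every $m\ge1$,*
$$
\varepsilon_{\rm unb}^2\le28\,\varepsilon_{\rm free}^2+\frac{3D}m\,\varepsilon_{\rm free},
\qquad\text{and hence}\qquad
\varepsilon_{\rm unb}\le6\,\varepsilon_{\rm free}+\frac D{4m}. \tag{7}
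$$

Moving one particle across the input changes an estimate by at most $D/m$. In this sense, bias is worth a constant factor and one particle.

**Remark 2.** The term $D\varepsilon_{\rm free}/m$ in (7) has the correct order. Take $\mu_n=(1-w)\delta_0+w\delta_D$ with $0<w\le1/(2m)$. Placing every output at $0$ gives $\varepsilon_{\rm free}\le wD$. An integer random variable whose mean has fractional part $p$ has variance at least $p(1-p)$. Testing with $\varphi(x)=x$ therefore gives
$$
\varepsilon_{\rm unb}^2\ge\frac{wD^2}{2m}\ge\frac{D\,\varepsilon_{\rm free}}{2m}.
$$
In particular, $\varepsilon_{\rm unb}/\varepsilon_{\rm free}\to\infty$ as $w\to0$.

**Remark 3.** For spread-out inputs the additive term can be absorbed. Suppose the $X_i$ are distinct. Let $\rho_i$ be the distance from $X_i$ to its nearest neighbor, and let $p_i$ be the fractional part of $mW_i$. Every assignment $\varphi(X_i)=\pm\rho_i/2$ is $1$-Lipschitz, and averaging over the signs gives
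$$
\varepsilon_{\rm unb}^2\ge\frac1{4m^2}\sum_i\rho_i^2\,p_i(1-p_i).
$$
By (7), $\varepsilon_{\rm unb}\le12\,\varepsilon_{\rm free}$ as soon as the sum reaches $D^2$. When the $\rho_i$ are comparable to $D$, as is common in high dimension, a bounded number of $p_i$ away from $0$ and $1$ suffices.

### 4.2 Smoother test functions

The comparison fails as soon as $r$ exceeds one, provided that $d>2r$. Put $\beta=\min(r,2)$ and
$$
\gamma=\max\Big\{\frac{2\beta-2}{2\beta-1}\,(r-1)\Big(\frac1{2r}-\frac1d\Big),\ \ \frac12-\frac1r-\frac{r-1}d\Big\}. \tag{8}
$$
The first entry is positive whenever $1<r<d/2$.

**Theorem 2.** *Let $\mathcal F=\mathcal F_r$ with $1<r<d/2$. For every sufficiently large $m$, there is an input on which counterweight resampling has error at most $C/m$, while every scheme supported on the input particles has error at least $c\,m^{-1+\gamma}$. In particular,*
$$
\varepsilon_{\rm free}\le Cm^{-1},\qquad\varepsilon_{\rm unb}\ge c\,m^{-1+\gamma}.
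$$

The input is the empirical measure of $n=2m$ particles, some of which coincide. Multinomial resampling always has error at most $Cm^{-1/2}$, so no exponent above $1/2$ is possible. For $d>4$ and $r=\sqrt d$, we have $\gamma\ge1/2-2/\sqrt d$. Unbiasedness can thus cost almost the entire gap between $m^{-1}$ and the Monte Carlo rate.

At $r=d/2$ the gain disappears again, with no logarithmic loss at the endpoint.

**Theorem 3.** *Let $\mathcal F=\mathcal F_r$ with $r\ge d/2$. For every input and every $m$, Algorithm 2 is unbiased and has error at most $C/m$.*

To combine the three theorems, define the largest gain from bias by
$$
G_m(r,d)=\sup_{\mu_n}\frac{\varepsilon_{\rm unb}}{\varepsilon_{\rm free}+1/m},
$$
where $\mathcal F=\mathcal F_r$ and $\mu_n$ ranges over finitely supported probability measures on $[0,1]^d$.

**Corollary 1.** *The sequence $G_m(r,d)$ is bounded in $m$ if and only if $r\le1$ or $r\ge d/2$. Otherwise, $c\,m^\gamma\le G_m(r,d)\le Cm^{1/2}$ for all large $m$.*

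For $r\le1$, this is Theorem 1 with $\rho(x,y)=\|x-y\|^r$ and $D\le d^{r/2}$. The other cases follow from Theorems 2 and 3 and the multinomial bound.

### 4.3 Averaging schemes

Let $V^{(1)},\dots,V^{(m)}$ be independent random probability vectors with $m^{-1}\sum_j\mathbb EV^{(j)}=W$. The *averaging scheme* $\nu_m^{\rm avg}$ outputs $Z_j=\sum_iV_i^{(j)}X_i$. Its *ancestor version* $\nu_m^{\rm anc}$ outputs $X_{I_j}$, where the $I_j$ are independent with laws $\mathbb EV^{(j)}$. The ancestor version is unbiased.

WDR is an averaging scheme for every $\tau$ and every feasible transport plan, and its ancestor version is WDR with $\tau=0$. The ensemble transform and its entropic version are averaging schemes with deterministic $V^{(j)}$.

**Proposition 1.** *Let $\mathcal F=\mathcal F_r$ with $r\ge1$. For every input and every averaging scheme,*
$$
\varepsilon(\nu_m^{\rm anc})\le\varepsilon(\nu_m^{\rm avg})+C\Big(\frac{\varepsilon(\nu_m^{\rm avg})}m\Big)^{1/2}.
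$$

The leading constant here is one. On the inputs of Theorem 2, it follows that every averaging scheme has error at least $c\,m^{-1+\gamma}$ for large $m$. Free support offers a polynomial gain on those inputs, but averaging does not capture it.

## 5 Concluding remarks

For Lipschitz test functions, unbiased resampling is optimal on every input, up to a constant factor and the weight of one particle. For Hölder classes, a larger gain from bias is possible exactly when $1<r<d/2$.

These results concern the worst-case error of one resampling step relative to its input. They do not conflict with the experiments of Li, Meng and Liu (2026), which evaluate entire particle filters and samplers. They indicate that an explanation of those improvements needs a different criterion.

Three questions remain open. We have not optimized the factor $6$ in (7), and we do not know whether it can be reduced to $1$ with an additive term of order $D/m$. The exact growth exponent of $G_m(r,d)$ for $1<r<d/2$ is not determined. Finally, the inputs in Theorem 2 are specially constructed, and it would be useful to know whether similar gains occur for particle sets produced by common filtering models.

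## References

Aronsson, G., Evans, L. C. and Wu, Y. (1996). Fast/slow diffusion and growing sandpiles. *J. Differential Equations* 131.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Chauvet, G. and Tillé, Y. (2006). A fast algorithm for balanced sampling. *Comput. Statist.* 21.

Corenflos, A., Thornton, J., Deligiannidis, G. and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.

Cumlin, F. and Chatterjee, S. (2026). Differentiable systematic resampling for variational sequential Monte Carlo. arXiv:2610.12094.

Das, A. and Kempe, D. (2011). Estimating the average of a Lipschitz-continuous function from one sample. arXiv:1101.3804.

De Pascale, L. and Jimenez, C. (2015). Duality theory and optimal transport for sand piles growing in a silos. arXiv:1501.01092.

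Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Dereich, S., Müller-Gronbach, T. and Ritter, K. (2006). Infinite-dimensional quadrature and quantization. arXiv:math/0601240.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47.

Grafström, A. and Tillé, Y. (2013). Doubly balanced spatial sampling with spreading and restitution of auxiliary totals. *Environmetrics* 24.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.

Li, M., Meng, C. and Liu, J. S. (2026). Free-support Wasserstein resampling in sequential Monte Carlo. arXiv:2610.17924.

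Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* 109.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.

Prigozhin, L. (1996). Variational model of sandpile growth. *European J. Appl. Math.* 7.

Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. *SIAM J. Sci. Comput.* 35.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Webber, R. J. (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

## S1 Technical details

### S1.1 Proof of Lemma 1

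The minimizer in (2) exists and is unique, since it is a projection onto a closed convex subset of $L^2(\lambda)$. The function $\max(H,0)$ is $1$-Lipschitz and at least as close to $\ell\ge0$ as $H$ is. Hence $H\ge0$. Adding a constant preserves the constraint, so $\lambda(H)=\lambda(\ell)=b$.

For every $1$-Lipschitz $g$, the projection satisfies
$$
\sum_x\lambda(x)\{\ell(x)-H(x)\}\{g(x)-H(x)\}\le0.
$$
Thus $H$ attains the maximum in the dual formula for $\mathcal W(\ell\lambda,H\lambda)$, where both measures have mass $b$. Let $\Gamma$ be an optimal coupling of these measures. Set
$$
Q(z\mid x)=\frac{\Gamma(x,z)}{\lambda(x)\ell(x)}\quad\text{if }\ell(x)>0,\qquad Q(\cdot\mid x)=\delta_x\quad\text{otherwise}.
$$
The second marginal of $\Gamma$ gives the stated identity, and (1) gives the condition on the support of $Q$. ∎

### S1.2 Proof of Lemma 2

**Step 1: The probabilities in line 1.** By (3) and Lemma 1,
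$$
\sum_{x,y}T(x,y,z)\rho(x,y)\le\sum_x\lambda(x)\ell(x)Q(z\mid x)=\lambda(z)H(z), \tag{S1}
$$
and
$$
T(x,y,z)>0\quad\Longrightarrow\quad\rho(x,y)>H(x)=H(z)+\rho(x,z). \tag{S2}
$$
Put $a(z)=\sum_{x,y}T(x,y,z)$. If $a(z)>0$, then (S1) and (S2) give $a(z)H(z)<\lambda(z)H(z)$. This forces $H(z)>0$ and $a(z)<\lambda(z)$. Since $S$ is finite,
$$
\eta:=\max_{z\in S}\frac{a(z)}{\lambda(z)}<1.
$$
The probabilities in line 1 therefore sum to less than one.

**Step 2: The law of the output.** Let $P(x,z)=\sum_yT(x,y,z)/\lambda(x)$. This is the probability that a particle entering line 2 at $x$ next enters it at $z$. We have $\lambda P=a\le\eta\lambda$, and so $\lambda P^t\le\eta^t\lambda\to0$.

Start a particle with law $\lambda$. Its first entry into line 2 has sub-probability law $\lambda-\lambda P$. The expected numbers of entries at the points of $S$ are therefore
$$
\sum_{t\ge0}(\lambda-\lambda P)P^t=\lambda.
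$$
The total is finite, so the algorithm stops almost surely from every point of $S$.

It follows that the particle stops at $y$ in line 2 with probability
$$
\sum_x\pi(x,y)\mathbf 1\{\rho(x,y)\le H(x)\}.
$$
It stops at $y$ in line 1 with probability
$$
\sum_{x,z}T(x,y,z)=\sum_x\pi(x,y)\mathbf 1\{\rho(x,y)>H(x)\}.
$$
These add up to $\mu_n(y)$. Hence $\lambda K=\mu_n$.

**Step 3: The displacement.** Suppose a particle starts at $z$ and stops in line 2 with a move from $x$ to $y$. Each move in line 3 has length equal to the decrease in $H$, so $\rho(z,x)\le H(z)-H(x)$. The final move has length at most $H(x)$. Thus $\rho(z,y)\le H(z)$, and stops in line 2 contribute at most $H(z)$ to the mean displacement.

If $T(x,y,z)>0$, then (S2) and $H\ge0$ give $\rho(z,y)\le\rho(z,x)+\rho(x,y)\le2\rho(x,y)$. By (S1), stops in line 1 contribute
$$
\frac1{\lambda(z)}\sum_{x,y}T(x,y,z)\rho(z,y)\le2H(z).
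$$
Adding the two contributions proves the bound. ∎

### S1.3 Proof of Theorem 1

Unbiasedness follows from $\mathbb E\,\nu_m'=\lambda K=\mu_n$. Write $\varepsilon=\varepsilon(\nu_m)$. Every $g\in\mathrm{Lip}$ satisfies $\operatorname{Var}\nu_m(g)\le\varepsilon^2$ and $|\lambda(g)-\mu_n(g)|\le\varepsilon$. By duality, the second inequality gives $b\le\varepsilon$.

Fix $\varphi\in\mathrm{Lip}$, and let $v(z)$ be its variance under $K(\cdot\mid z)$. The particles move independently given $Y_1,\dots,Y_m$, so
$$
\operatorname{Var}\nu_m'(\varphi)=\operatorname{Var}\nu_m(K\varphi)+\frac{\lambda(v)}m. \tag{S3}
$$

**Step 1: The first term.** By Lemma 2, $|K\varphi-\varphi|\le3H$ on $S$. Since $H$ extends to a member of $\mathrm{Lip}$,
$$
\mathbb E[\nu_m(H)^2]=b^2+\operatorname{Var}\nu_m(H)\le2\varepsilon^2.
$$
The triangle inequality for standard deviations gives
$$
\{\operatorname{Var}\nu_m(K\varphi)\}^{1/2}\le\{\operatorname{Var}\nu_m(\varphi)\}^{1/2}+3\{\mathbb E[\nu_m(H)^2]\}^{1/2}\le(1+3\sqrt2)\,\varepsilon.
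$$

**Step 2: The second term.** Let $U,U'$ be independent draws from $K(\cdot\mid z)$. Both are input particles, so $\rho(U,U')\le D$ and
$$
v(z)=\tfrac12\mathbb E[(\varphi(U)-\varphi(U'))^2]\le\tfrac D2\,\mathbb E\rho(U,U')\le D\,\mathbb E\rho(z,U)\le3DH(z).
$$
Hence $\lambda(v)\le3Db\le3D\varepsilon$. Since $(1+3\sqrt2)^2<28$, equation (S3) yields (6).

**Step 3: General mean measures.** Let $\nu_m$ be any scheme with finite error and mean measure $\lambda$. For $g=\rho(\cdot,X_1)\ge0$, we have $\lambda(g^2)\le m\,\mathbb E[\nu_m(g)^2]<\infty$.

Choose a dense sequence $z_1=X_1,z_2,\dots$ in $\mathcal X$, and move each output to the nearest of $z_1,\dots,z_k$, breaking ties by index. The new scheme has a finitely supported mean measure. By Minkowski's and Jensen's inequalities, its error is at most
$$
\varepsilon(\nu_m)+\Big(\int\min_{i\le k}\rho(x,z_i)^2\,\lambda(\mathrm dx)\Big)^{1/2}.
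$$
The last term tends to zero by dominated convergence. Apply (6), let $k\to\infty$, and take the infimum over $\nu_m$. This proves the first inequality in (7). The second follows by expanding $\{6\varepsilon_{\rm free}+D/(4m)\}^2$. ∎

### S1.4 Proof of Theorem 2

**Step 1: The error of one cluster.** Fix $\varphi\in\mathcal F_r$, $z\in\mathbb R^d$ and $0<s\le1$. Put $f(t)=\varphi(z+ts\,e_1)$, where $e_1$ is the first coordinate vector. Let $g$ be $f$ minus its Taylor polynomial of degree $q$ at $0$. Since the moments match, $(\kappa_\pm-\kappa)(f)=(\kappa_\pm-\kappa)(g)$.

The derivatives of $g$ up to order $q$ vanish at $0$, and $g^{(q)}$ is $(r-q)$-Hölder with constant $s^r$. All atoms of $\kappa$ and $\kappa_\pm$ lie in $[-1,q]$. On this interval, $|g|+|g'|\le Cs^r$, and $g'$ is $(\beta-1)$-Hölder with constant $Cs^r$. Hence, for $0\le h<q$ and $|u|\le1$,
$$
g(h+u)-g(h)=u\,g'(h)+\mathcal O(s^r|u|^\beta).
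$$
Smoothness of the curve in (4) gives $|u_h(t)|\le C|t|$ and $|u_h(t)+u_h(-t)|\le Ct^2$. Taking $t=1/(2k)$, we obtain
$$
|(\kappa_\pm-\kappa)(f)|\le Cs^r,\qquad
\Big|\Big(\frac{\kappa_++\kappa_-}2-\kappa\Big)(f)\Big|\le Cs^r(k^{-1}+k^{1-\beta})\le Cs^rk^{1-\beta}. \tag{S4}
$$

**Step 2: The input and the upper bound.** Let $L$ be a large integer such that $N=L^d$ satisfies $N(k_0q+1)\le m$. Set
$$
k=\Big\lfloor\frac{m/N-1}q\Big\rfloor,\qquad s=\big(\sqrt N+Nk^{1-\beta}\big)^{-1/r}.
$$
Then $k\ge k_0$ and $k\asymp m/N$. Since $s\le L^{-d/(2r)}$ and $d>2r$, we have $qs\le1/(4L)$ for large $L$.

Divide $[0,1]^d$ into $N$ cubes of side $1/L$, with centers $z_1,\dots,z_N$. Define $m\mu_n$ as the sum of the images of $\kappa$ under the maps $t\mapsto z_j+ts\,e_1$, plus the integer mass $m-N(kq+1)$ at the origin. Every mass of $\mu_n$ is a multiple of $1/(2m)$.

Counterweight resampling keeps the particles at the origin and treats the clusters independently. By (S4), the variable $m(\nu_m-\mu_n)(\varphi)$ has standard deviation at most $Cs^r\sqrt N$. Its mean is at most $Cs^rNk^{1-\beta}$ in absolute value. The choice of $s$ gives $\varepsilon(\nu_m)\le C/m$.

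**Step 3: The lower bound.** We use bumps with random signs, following Bakhvalov (1959). Fix a smooth function $\psi$, compactly supported in $(-\frac12,\frac12)^d$, with $\psi(x)=x_1$ on $[-\frac14,\frac14]^d$. For $\zeta\in\{-1,1\}^N$, let
$$
\varphi_\zeta(x)=c_0L^{-r}\sum_{j=1}^N\zeta_j\,\psi\big(L(x-z_j)\big).
$$
The summands have disjoint supports, so derivatives of order $i\le q+1$ are bounded by $Cc_0L^{i-r}$. Over a distance $t$, a derivative of order $q$ changes by at most
$$
Cc_0L^{q-r}\min(1,Lt)\le Cc_0\,t^{r-q}.
$$
Thus every $\varphi_\zeta$ lies in $\mathcal F_r$ for a small constant $c_0=c_0(r,d)$.

At the input particles, $\varphi_\zeta(0)=0$ and $\varphi_\zeta(z_j+hs\,e_1)=c_0\zeta_jL^{1-r}sh$, where $h$ is an integer. The first moment of $\kappa$ lies in $\mathbb Z+\frac12$. Every scheme supported on the inputs therefore satisfies
$$
m(\nu_m-\mu_n)(\varphi_\zeta)=c_0L^{1-r}s\sum_{j=1}^N\zeta_jR_j,
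$$
where the random variables $R_j\in\mathbb Z+\frac12$ do not depend on $\zeta$. Average the expected square over uniform $\zeta$. The cross terms vanish and $R_j^2\ge\frac14$, so
$$
m\,\varepsilon(\nu_m)\ge\frac{c_0}2\,s\,N^{1/2-(r-1)/d}. \tag{S5}
$$

**Step 4: The number of clusters.** First take $L=\lfloor m^{\theta/d}\rfloor$ with $\theta=(2\beta-2)/(2\beta-1)\in(0,1)$. Then $N\asymp m^\theta$ and $k^{\beta-1}\asymp\sqrt N$, so $s\asymp N^{-1/(2r)}$. The right side of (S5) has order
$$
m^{\theta(r-1)\{1/(2r)-1/d\}}.
$$

Next take $L=\lfloor\{m/(k_0q+1)\}^{1/d}\rfloor$. Then $N\asymp m$ and $k\asymp1$, so $s\asymp m^{-1/r}$. The right side of (S5) has order
$$
m^{1/2-1/r-(r-1)/d}.
$$
Both choices are admissible for large $m$, and the better one gives the exponent (8). ∎

### S1.5 Proof of Theorem 3

Count the final systematic rounding as step $n+1$, and let $\Delta^{[i]}$ be the increment of $A$ at step $i$.

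**Step 1: Unbiasedness.** A coordinate never moves once it is an integer. By induction, at most $M$ of the first $i$ coordinates are non-integers after step $i$, and so $|J_i|\le M+1$. The vector $v$ exists because it has $M+1$ free entries and $M$ linear constraints.

Constants are among the balanced polynomials, so $\sum_jA_j=m$ throughout. Each $A_j$ is a martingale confined to $[\lfloor mW_j\rfloor,\lceil mW_j\rceil]$. The final counts are therefore nonnegative integers with sum $m$ and means $mW_j$.

**Step 2: The error of one move.** For $\varphi\in\mathcal F_r$, orthogonality of martingale increments gives
$$
m^2\operatorname{Var}\nu_m(\varphi)=\sum_{i=1}^{n+1}\mathbb E\Big[\Big(\sum_j\Delta_j^{[i]}\varphi(X_j)\Big)^2\Big]. \tag{S6}
$$
The last increment has sum zero and at most $M$ nonzero entries, each of size at most one. The oscillation of $\varphi$ on the cube is at most $C$, so this increment contributes at most $C$.

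For $i\le n$, subtracting the Taylor polynomial of degree $q$ at $X_i$ leaves the inner sum unchanged. The remainder at $X_j$ is at most $C\|X_j-X_i\|^r$. Since $2r\ge d$, inequality (5) gives $\|X_j-X_i\|^{2r}\le C(t_i-t_j)$ for $j\le i$. By Cauchy–Schwarz over at most $M+1$ terms,
$$
\Big(\sum_j\Delta_j^{[i]}\varphi(X_j)\Big)^2\le C\sum_{j\le i}\big(\Delta_j^{[i]}\big)^2(t_i-t_j).
$$

**Step 3: Summation along the curve.** Write $t_i-t_j=\sum_{j\le h<i}(t_{h+1}-t_h)$. The first $n$ terms of (S6) then sum to at most
$$
C\sum_{h=1}^{n-1}(t_{h+1}-t_h)\ \mathbb E\sum_{j\le h}\sum_{i>h}\big(\Delta_j^{[i]}\big)^2.
$$
Condition on the first $h$ steps. At most $M$ coordinates $j\le h$ can still move. For each of them, the expected sum of future squared increments equals the conditional variance of its final value, which is at most $1/4$. The display is therefore at most $CM(t_n-t_1)/4\le C$. Hence $m^2\operatorname{Var}\nu_m(\varphi)\le C$. ∎

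### S1.6 Proof of Proposition 1

Couple the two schemes by drawing $I_j$ from $V^{(j)}$, independently across $j$. Then $\mathbb E[X_{I_j}\mid V^{(j)}]=Z_j$, and so
$$
B:=\frac1m\sum_j\mathbb E\|X_{I_j}-Z_j\|^2=\mu_n(\|\cdot\|^2)-\mathbb E\,\nu_m^{\rm avg}(\|\cdot\|^2).
$$
All inputs and outputs lie in $[0,1]^d$, and some member of $\mathcal F_r$ equals $c\|x\|^2$ on this cube. Its bias is $cB$ in absolute value, so $B\le C\varepsilon(\nu_m^{\rm avg})$.

Every $\varphi\in\mathcal F_r$ is $\sqrt d$-Lipschitz. The pairs $(X_{I_j},Z_j)$ are independent, so
$$
\operatorname{Var}\{\nu_m^{\rm anc}(\varphi)-\nu_m^{\rm avg}(\varphi)\}\le\frac d{m^2}\sum_j\mathbb E\|X_{I_j}-Z_j\|^2=\frac{dB}m.
$$
Since $\nu_m^{\rm anc}$ is unbiased, its root mean squared error equals its standard deviation. By the triangle inequality, this is at most $\varepsilon(\nu_m^{\rm avg})+(dB/m)^{1/2}$. Taking the supremum over $\varphi$ completes the proof. ∎
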